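# The Computational Complexity of Probabilistic Planning with Few Preconditions, Effects, and Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman, Goldsmith, and Mundhenk proved that, in probabilistic propositional domains, evaluating a small loop-free plan is PP-complete and deciding whether a good one exists is $\mathrm{NP^{PP}}$-complete. We determine how far these results can be strengthened by bounding the numbers of preconditions, effects, and goals. Both results hold when there is one goal and each action has one positive precondition and one positive effect. They also hold when actions have no preconditions and add at most two propositions, even with outcome distributions taken from a fixed finite set. The deterministic versions of these two existence problems are shortest path and minimum edge cover. Every other choice of bounds either contains one of the two cases or puts plan existence in NP, and we obtain a complete classification into polynomial-time, NP-complete, and $\mathrm{NP^{PP}}$-complete cases. As a consequence, designing a most reliable two-terminal network is $\mathrm{NP^{PP}}$-complete.

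## 1. Introduction

A probabilistic planner is given actions with random outcomes and must arrange them so that the goal is achieved with probability above a threshold (Kushmerick, Hanks, & Weld, 1995). The basic complexity results for this task are due to Littman, Goldsmith, and Mundhenk (1998). For totally ordered and acyclic plans in propositional domains, they showed that plan evaluation is PP-complete and that the existence of a small plan is $\mathrm{NP^{PP}}$-complete (their Theorems 3 and 4). The second result extends to partially ordered plans (their Theorem 13).

Their hardness proofs use a single action that draws a random assignment and evaluates a whole Boolean formula on it. This leaves open whether planning with simple actions is equally hard. Later $\mathrm{NP^{PP}}$-completeness results cover succinctly described Markov decision processes (Mundhenk, Goldsmith, Lusena, & Allender, 2000) and explanations in Bayes networks (Park & Darwiche, 2004), models that can also evaluate formulae directly. Restrictions can make a large difference. For example, E-MAJSAT, the standard complete problem for the class, falls into NP when its clauses have bounded width (Akmal & Williams, 2021).

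For deterministic planning, Bylander (1994) measured the simplicity of a domain by its numbers of preconditions, effects, and goals, and by whether negation is allowed. Bäckström, Jonsson, Ordyniak, and Szeider (2015) refined his analysis. To our knowledge, no corresponding classification has been given for probabilistic planning.

This paper gives one, for every setting of these parameters. Its main content is that $\mathrm{NP^{PP}}$-completeness is already reached in two very weak classes of domains. In the first, an action tries to cross an arc of a directed graph, and the goal is to reach one vertex. In the second, an action tries to cover the ends of an edge, and the goal is to cover all vertices. Nothing is ever deleted in either class, and without randomness both problems can be solved in polynomial time.

### 1.1 Restricted Planning Domains

A *probabilistic STRIPS domain* has a finite set of propositions, an initial state, a set of goal propositions, and a set of actions. An action has a set of *precondition* literals, a set of propositions that it *affects*, and an explicit list of *outcomes* with rational probabilities summing to one. An outcome adds some of the affected propositions, deletes some others, and leaves the rest alone.

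If an action is executed when its preconditions hold, an outcome is drawn independently of the past and applied. Otherwise nothing happens. These domains are a special case of those of Kushmerick et al. (1995), and hence of those of Littman et al. (1998).

For $a\in\{0,1,\dots,\infty\}$ and $b,g\in\{1,2,\dots,\infty\}$, let $\mathrm{PS}(a,b,g)$ be the class of domains with at most $g$ goal propositions in which each action has at most $a$ preconditions and affects at most $b$ propositions. A domain is *positive* if all preconditions are positive literals and no outcome deletes anything. The positive domains in $\mathrm{PS}(a,b,g)$ form the class $\mathrm{PS}^+(a,b,g)$.

### 1.2 Example Domain

Suppose a message must get from **home** to **camp**. Action *send* carries it from **home** to **hill** with probability $3/4$, and *forward* carries it from **hill** to **camp** with probability $3/4$. Action *radio* carries it directly from **home** to **camp** with probability $1/3$. A place that has the message keeps it, so this domain is in $\mathrm{PS}^+(1,1,1)$.

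The best three-step plan executes each action once and succeeds with probability $17/24$. The best four-step plan drops *radio*, executes each of the other actions twice, and succeeds with probability $225/256$.

The example shows the main obstacle to a hardness proof. A reduction can offer the planner an intricate network, but the planner may ignore most of it and repeat a few actions instead.

### 1.3 Plan Types and Decision Problems

We use the plan types of Littman et al. (1998). A *totally ordered plan* is a sequence of steps, each labeled by an action. An *acyclic plan* is a directed acyclic multigraph of steps with a designated initial step. Its edges carry conjunctions of literals, which select the next step from the current state. To keep descriptions polynomial, we allow a step no more outgoing edges than the length of the input.

The *size* of a plan is its number of nonterminal steps. Its *value* is the probability that all goals hold when it stops. A *partially ordered plan* stands for its linear extensions, and its value is their maximum, minimum, or average value, according to the interpretation chosen.

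The *plan-evaluation problem* asks whether a given plan has value greater than a rational threshold $\theta$. The *plan-existence problem* asks whether some plan of size at most $z$ has value greater than $\theta$, where $z$ is written in unary. Unless a plan type is named, statements about evaluation concern totally ordered plans. Statements about existence hold for each of the plan types above, under each interpretation.

### 1.4 Complexity Classes

PP is the class of problems that can be decided by comparing a #P function with a polynomial-time computable threshold. The class $\mathrm{NP^{PP}}$ is NP with a PP oracle. All our reductions are polynomial-time many-one reductions.

Let $\phi$ be a CNF formula whose first $k$ variables are *choice variables* and whose other variables are *chance variables*. For $y\in\{0,1\}^k$, let $p(y)$ be the fraction of assignments to the chance variables that satisfy $\phi$ together with $y$. E-MAJSAT asks whether $p(y)>1/2$ for some $y$. It is $\mathrm{NP^{PP}}$-complete (Littman et al., 1998, Theorem 15; see also Akmal & Williams, 2021, Appendix D). The case $k=0$ is MAJSAT, which is PP-complete (Simon, 1975; Gill, 1977). We may assume that $\phi$ has a clause, that every variable occurs, and that no clause is empty or mentions a variable twice.

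We write probabilities as fractions, but the classification does not depend on this. Each of our reductions yields a rational $\Delta>0$ of polynomial length such that the relevant value is at least $\theta+\Delta$ or at most $\theta-\Delta$. Moving every outcome distribution by at most $\Delta/(4z)$ in total variation moves every value by at most $\Delta/4$. The probabilities and the threshold can therefore be rounded to the binary notation used by Littman et al.

### 1.5 Results Summary

**Theorem 1** *For every fixed $a,b,g$, the complexities of plan evaluation and plan existence in $\mathrm{PS}(a,b,g)$ and in $\mathrm{PS}^+(a,b,g)$ are those given in Table 1.*

| Preconditions $a$ | Effects $b$ | Goals $g$ | Plan Evaluation | Plan Existence | Reference |
|---|---|---|---|---|---|
| $0$ | $1$ | any | in P | in P | Section 2 |
| $0$ | any | $1$ | in P | in P | Section 2 |
| $0$ | $\ge 2$ | $2\le g<\infty$ | in P | NP-complete | Section 2 |
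| $0$ | $\ge 2$ | $\infty$ | PP-complete | $\mathrm{NP^{PP}}$-complete | Section 3 |
| $\ge 1$ | any | any | PP-complete | $\mathrm{NP^{PP}}$-complete | Section 4 |

Table 1: Complexity results for restricted propositional domains

The classes grow with each parameter, so hardness need only be proved for $\mathrm{PS}^+(0,2,2)$, $\mathrm{PS}^+(0,2,\infty)$, and $\mathrm{PS}^+(1,1,1)$.

The two $\mathrm{NP^{PP}}$-hardness proofs have the same outline. The size bound and the orders of magnitude of the probabilities force an optimal plan to be one of a family indexed by $y\in\{0,1\}^k$. Finer features of the probabilities then make the value of plan $y$ equal to a known constant plus a tiny term that reveals whether $p(y)>1/2$. All larger terms must be made computable and independent of $y$, and the two proofs achieve this in different ways.

Several ingredients are standard. Interpolation in counting reductions goes back to Valiant (1979), and Provan and Ball (1983) used the connection between reliability and minimum cuts. Section 3 reads inclusion–exclusion as a partition function with negative activities (see Scott & Sokal, 2005) and changes basis in the manner of holographic reductions (Valiant, 2008).

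The following facts are used throughout. Part (a), and the claim about partial orders in part (b), are from Littman et al. (1998). A step is executed at most once, so we may always imagine that the outcomes of all steps are drawn before execution begins.

**Lemma 2** *(a) Plan evaluation for totally ordered and acyclic plans is in PP, and plan existence is in $\mathrm{NP^{PP}}$. (b) The best value at size at most $z$ is the same for totally and partially ordered plans. In a positive domain it is also the same for acyclic plans.*

**Proof:** We begin with (b). A totally ordered plan is a plan of every type, and a partially ordered plan is never better than its best linear extension. Given an acyclic plan in a positive domain, execute all its steps in a topological order, with the same outcomes. By induction along this order, the state of the new plan contains that of the old one. The new plan therefore succeeds whenever the old one does.

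For (a), let $Q$ be a common denominator of the probabilities. Encode the outcome of each of the $z$ steps by a uniform element of $\{1,\dots,Q\}$. The number of successful tuples is a #P function, to be compared with $\theta Q^z$. For existence, guess a totally ordered or acyclic plan and evaluate it. ∎

## 2. No Preconditions and Few Effects or Goals

Without preconditions, the propositions that are not goals have no influence on what an action does to the goals. This accounts for the first three rows of Table 1.

**Theorem 3** *The plan-evaluation problem for $\mathrm{PS}(0,b,g)$ is in P if $b=1$ or $g<\infty$.*

**Proof:** If $b=1$, the goals evolve independently, so we track each separately and multiply. If $g<\infty$, we track the distribution over the at most $2^g$ settings of the goals. ∎

Plan existence is easy when no action affects two goals.

**Theorem 4** *The plan-existence problem for $\mathrm{PS}(0,b,g)$ is in P if $b=1$ or $g=1$.*

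**Proof:** First consider totally ordered plans. Suppose an action adds goal $v$ with probability $\alpha$ and deletes it with probability $\beta$. It changes the probability that $v$ holds by the nondecreasing map $t\mapsto\alpha+(1-\alpha-\beta)t$. Hence the largest probability $f_v(j)$ obtainable with at most $j$ steps affecting $v$ can be computed greedily. The goals are independent, so the optimum is the maximum of $\prod_v f_v(n_v)$ subject to $\sum_v n_v\le z$. Dynamic programming finds it.

For acyclic plans, let $\alpha_v$ be the largest probability with which an action adds $v$. Each initially false goal must be added by some step. A plan with $n_v$ steps affecting $v$ therefore has value at most $\prod_v(1-(1-\alpha_v)^{n_v})$, the product being over the initially false goals. This bound is attained by treating those goals in turn, moving on after a success or after $n_v$ attempts. The same dynamic program maximizes it. ∎

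With two goals and two effects, the planner must balance one goal against the other.

**Theorem 5** *If $b\ge2$ and $2\le g<\infty$, the plan-existence problem is NP-complete for $\mathrm{PS}(0,b,g)$ and for $\mathrm{PS}^+(0,b,g)$.*

**Proof:** A totally ordered plan can be guessed and then checked by Theorem 3.

For acyclic plans, guess only the actions $e_1,\dots,e_n$ of the steps in a topological order, with $n\le z$. For a setting $s$ of the goals, let $W_{n+1}(s)$ indicate that all goals hold, and let
$$W_j(s)=\max\{W_{j+1}(s),\ \mathbb E\,W_{j+1}(s')\},$$
where $s'$ results from executing $e_j$ in $s$. By backward induction, no acyclic plan with this list of steps has value above $W_1(s_0)$, where $s_0$ is the initial setting. To attain this value, always move to the first remaining step at which the second term achieves the maximum, and stop if there is none. This takes at most $2^g$ edges per step, which is allowed for all but finitely many inputs. So the problem is in NP.

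For hardness, we reduce from exact cover by 3-sets, using the prime encoding familiar from the subset-product problem (Garey & Johnson, 1979). Assign the first $3z$ primes to the $3z$ elements. Let $T$ be their product, let $T_i$ be the product for the $i$th set, and put $\rho_i=T_i^z/T$. Choose an integer $Q$ larger than every $\rho_i$ and $1/\rho_i$.

There are two goals, initially false. Action $i$ tries to add both, and misses them independently with probabilities $\rho_i/Q$ and $1/(\rho_iQ)$. Extra steps never hurt, so consider a plan $i_1,\dots,i_z$. Put $\rho=\prod_j\rho_{i_j}=(\prod_jT_{i_j}/T)^z$. The value of the plan is
$$(1-\rho Q^{-z})(1-\rho^{-1}Q^{-z})=(1-Q^{-z})^2-Q^{-z}(\rho+\rho^{-1}-2).$$
If the sets form an exact cover, then $\rho=1$. Otherwise $\max(\rho,\rho^{-1})\ge1+1/T$, so $\rho+\rho^{-1}-2\ge1/(2T^2)$. The threshold $\theta=(1-Q^{-z})^2-Q^{-z}/(4T^2)$ separates the two cases. ∎

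## 3. No Preconditions and Many Goals

This section treats $\mathrm{PS}^+(0,2,\infty)$. The order of the steps is irrelevant here, so a totally ordered plan is described by the number $n_e$ of times it uses each action $e$.

We fix the absolute constants
$$\tau=2^{-31},\qquad x=\tau^{32000!},\qquad \eta=x/2048,$$
which we have not tried to optimize. The exponent makes $x^{\sigma/B}$ a positive integer power of $\tau$ for all integers $\sigma\ge1$ and $1\le B\le 32000$. We take $0^0=1$.

The next lemma, proved in the Appendix, lets pairwise correlations simulate any sufficiently weak interaction among six bits.

**Lemma 6** *Let $R$ be a linearly ordered set of at most six elements, and let $F:\{0,1\}^R\to\mathbb Q$ satisfy $|F|\le8$. For nonempty $T\subseteq R$, write $T'=T\setminus\{\max T\}$. There are rationals $\rho_T\in[0,64]$ and $\kappa>0$ such that, for all $s\in\{0,1\}^R$,*
$$\prod_{\emptyset\ne T\subseteq R}\Big(1-x\,\rho_T^{\,s_{\max T}}\prod_{v\in T'}(1-s_v)\Big)=\kappa\,(1+\eta F(s)).$$

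**Theorem 7** *The plan-evaluation problem for $\mathrm{PS}^+(0,2,\infty)$ is PP-complete, even when all outcome distributions come from a certain fixed finite set.*

**Proof:** Membership is Lemma 2. We give the reduction for a general E-MAJSAT instance, since Theorem 8 uses it too.

*The circuit.* Write $\phi$ as a circuit with one input node per variable, two-input AND and OR gates, NOT gates, two-output COPY gates, and an output node. Each wire joins two nodes. Input and output nodes meet one wire, and every node meets at most three. The underlying graph is connected. Let it have $m$ nodes and $E$ wires.

For fixed $y$, give each node $u$ a function $f_u$ of the values on its wires:

- At a gate, $f_u$ indicates that the values are consistent with the gate.
- At a chance input, $f_u=1$.
- At the $i$th choice input, whose wire we call $w_i$, $f_u$ indicates that the value is $y_i$.
- At the output, $f_u(1)=(-1)^E$ and $f_u(0)=-(-1)^E$.

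The sum of $\prod_uf_u$ over all wire values is $(-1)^ED(y)$, where $D(y)$ is the number of satisfying chance assignments minus the number of falsifying ones. Thus $D(y)\ge1$ if $p(y)>1/2$, and $D(y)\le0$ otherwise.

*An identity.* Give each wire $w$ two *rails*, $(w,0)$ and $(w,1)$, and give each rail $v$ a bit $s_v$. Let $|s|$ be the number of ones in $s$. For a function $F$ of these bits, put
$$\langle F\rangle=(1-x)^{-2E}\sum_s(-x)^{|s|}F(s).$$
This functional is multiplicative on functions of disjoint sets of bits, and $\langle1\rangle=1$. The function $\chi_v=x+(1-x)s_v$ satisfies $\langle\chi_v\rangle=0$ and $\langle\chi_v^2\rangle=-x$. Define
$$F_u=\sum_\beta f_u(\beta)\prod_{w\text{ meeting }u}\chi_{(w,\beta_w)},$$
where $\beta$ ranges over the values of the wires meeting $u$. Then $|F_u|\le8$, and $F_u$ depends only on the set $R_u$ of at most six rails of those wires. We claim that
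$$\Big\langle\prod_u(1+\eta F_u)\Big\rangle=1+\eta^mx^ED(y).\tag{1}$$

To see this, expand the product over sets of nodes. The empty set contributes $1$. For a nonempty proper subset, some wire has exactly one end in the subset. Every monomial then contains exactly one factor $\chi_v$ from that wire, so it contributes $0$. For the full set, a wire contributes $-x$ if its two ends choose the same rail, and $0$ otherwise. The total for the full set is $\eta^m(-x)^E(-1)^ED(y)$, which proves (1).

*The domain.* For each node $u$ other than a choice input, order $R_u$ and apply Lemma 6 to $F_u$, obtaining $\rho_{u,T}$ and $\kappa_u$. These numbers do not depend on $y$. The propositions are the rails, together with a *helper* $(u,T)$ for each such $u$ and each nonempty $T\subseteq R_u$. All propositions are goals, and all are initially false.

Each action $e$ affects two propositions. It has a *correlation* $\rho_e$, and an integer *share* $\sigma(e,v)$ at each proposition $v$ that it affects. There are two kinds of action.

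- For each helper $(u,T)$ with $T=\{v_0<\dots<v_{t-1}\}$ and each $j<t$, a *link* affects $(u,T)$ and $v_j$. Its shares are $200+2^j$ at the helper and $300-2^j$ at the rail. Its correlation is $\rho_{u,T}$ if $j=t-1$, and $0$ otherwise.
- For each $i\le k$ and $\beta\in\{0,1\}$, the action $\mathsf{choose}(i,\beta)$ affects the two rails of $w_i$. Both shares are $250$, and the correlation is $1$.

Let $P_y$ be the plan that uses each link once and each $\mathsf{choose}(i,y_i)$ once, and let $z$ be its size. Let $B_v$ be the sum of the shares at $v$ of the steps of $P_y$. Neither $z$ nor $B_v$ depends on $y$. A rail lies in at most $32$ subsets of each $R_u$. Hence at most $64$ steps of $P_y$ affect any proposition, and $1\le B_v\le32000$.

Action $e$ misses (fails to add) an affected proposition $v$ with probability
$$\alpha(e,v)=x^{\sigma(e,v)/B_v}.$$
The one exception is that, for $\mathsf{choose}(i,\beta)$ at rail $(w_i,\beta)$, this number is multiplied by $\mu=(1+\eta)/(1+\eta x)\in[1,2]$. The action misses both of its propositions $v,v'$ with probability $\rho_e\alpha(e,v)\alpha(e,v')$.

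Since every $\alpha$ is at most $2\tau$ and every $\rho_e$ is at most $64$, these rules define a distribution on the four outcomes. Only finitely many distributions can arise, because the shares, the numbers $B_v$, and the functions $F_u$ range over fixed finite sets.

*The value of $P_y$.* Under any plan, $v$ stays false with probability $x_v=\prod_e\alpha(e,v)^{n_e}$, the product being over the actions affecting $v$. By inclusion–exclusion over sets $S$ of propositions that stay false, the value of the plan is
$$\sum_S\ \prod_{v\in S}(-x_v)\prod_{e\text{ with both propositions in }S}\rho_e^{\,n_e}.$$
Under $P_y$ we have $x_v=x$, except that $x_v=\mu x$ at the rails $(w_i,y_i)$.

Let $s_v$ indicate whether rail $v$ is in $S$, and sum over the helpers first. No action affects two helpers, so this sum factors. Helper $(u,T)$ contributes exactly the factor for $T$ in Lemma 6, so the helpers of $u$ together contribute $\kappa_u(1+\eta F_u)$. For the $i$th choice input $u$, the rail $v=(w_i,y_i)$ has the extra factor
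$$\mu^{s_v}=\frac{1+\eta\chi_v}{1+\eta x}=\frac{1+\eta F_u}{1+\eta x}.$$
By (1), the value of $P_y$ is
$$K\,\big(1+\eta^mx^ED(y)\big),\qquad\text{where } K=(1-x)^{2E}(1+\eta x)^{-k}\prod_u\kappa_u>0.$$
The threshold $\theta=K(1+\eta^mx^E/2)$ is computable in polynomial time, and $P_y$ exceeds it exactly when $p(y)>1/2$. Taking $k=0$ proves the theorem. ∎

For plan existence, we must show that the planner gains nothing by departing from the plans $P_y$. We use the Lovász local lemma (Erdős & Lovász, 1975) in the following form, which is the inductive claim in the proof of Lemma 5.1.1 of Alon and Spencer (2016). Suppose each event in a finite family is mutually independent of all but at most $d$ of the others and has probability at most $\pi(1-\pi)^d$, where $0\le\pi<1$. Then each event has probability at most $\pi$ conditional on the nonoccurrence of any set of the others.

**Theorem 8** *The plan-existence problem for $\mathrm{PS}^+(0,2,\infty)$ is $\mathrm{NP^{PP}}$-complete, even when all outcome distributions come from a certain fixed finite set.*

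**Proof:** We use the domain, size bound, and threshold just constructed. By Lemma 2, it suffices to show that every totally ordered plan $P$ of size at most $z$ is no better than some $P_y$.

Let $L_v=\sum_en_e\sigma(e,v)$ be the load of $v$ under $P$. Call $v$ *balanced* if $L_v=B_v$ and *deficient* if $L_v<B_v$. Suppose $h$ propositions are deficient. The two shares of every action sum to $500$, so $\sum_vL_v\le500z=\sum_vB_v$. The total excess is therefore at most the total deficit, which is at most $32000h$. So at most $32001h$ propositions are unbalanced.

Call two propositions *neighbors* if some action affects both. Each proposition has at most $64$ neighbors. Let $X$ consist of the unbalanced propositions and their neighbors, so that $|X|\le65\cdot32001h$.

We first show that a balanced helper has each of its $t\le6$ links used exactly once. Its load is $200t+2^t-1$. More than $t$ steps would give a load above $200t+200$, and fewer would give at most $232(t-1)<200t$. So there are exactly $t$ steps, and their $t$ powers of two sum to $2^t-1$. That number is not a sum of fewer than $t$ powers of two, so the powers are distinct, as claimed.

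It follows that every link at a proposition outside $X$ is used once. If a rail of $w_i$ is outside $X$, its balance then implies that $P$ has exactly one step of the form $\mathsf{choose}(i,\beta)$, and we put $y_i=\beta$. Choose the other bits of $y$ arbitrarily. Every action affecting a proposition outside $X$ is now used equally often by $P$ and $P_y$. Hence the event $G$ that all propositions outside $X$ become true has the same probability under both plans.

Under $P$, a deficient proposition stays false with probability at least $x^{1-1/B_v}\ge x/\tau$. Choose at least $h/65$ deficient propositions, no two of them neighbors. Their final values and the event $G$ depend on disjoint sets of steps. Therefore
$$\mathrm{value}(P)\le\Pr[G]\,\exp\big(-hx/(65\tau)\big).$$

Under $P_y$, each proposition stays false with probability at most $2x\le4x(1-4x)^{64}$. Applying the local lemma to the members of $X$ one at a time gives
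$$\mathrm{value}(P_y)\ge\Pr[G]\,(1-4x)^{|X|}\ge\Pr[G]\,\exp(-8\cdot65\cdot32001\,hx).$$
Since $1/\tau=2^{31}>8\cdot65^2\cdot32001$, the plan $P_y$ is at least as good as $P$. ∎

## 4. One Precondition, One Effect, and One Goal

The domains of this section are acyclic directed graphs whose vertices are propositions and whose edges are actions. An action requires its tail and adds its head, unless it fails. One vertex is initially true and one is the goal. A plan can succeed only if the steps that do not fail contain a path between these two vertices. If the steps are in topological order, that condition is also sufficient. The symbols introduced in Section 3 are not carried over.

We first develop a tool for controlling the planner. A *layout* consists of:

- nodes $0,\dots,N$, each designated a *trunk node* or a *side node*;
- a nonempty set of arcs $e=(u,v)$ with $u<v$, having positive integer weights $\omega_e$ written in unary;
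- integer *supplies* at the nodes, which sum to zero and vanish at side nodes.

A *flow* $n$ assigns nonnegative integers $n_e$ to the arcs so that, at each node, the sum of $\omega_en_e$ over outgoing arcs minus the sum over incoming arcs equals the supply. A layout is *binary* if it has a flow and all its flows are $0/1$-valued.

For $1\le\ell\le N$, *gap* $\ell$ lies between nodes $\ell-1$ and $\ell$. Arc $(u,v)$ *crosses* it if $u<\ell\le v$. Let $r_\ell$ be the total supply to the left of the gap. Then $n$ is a flow if and only if
$$\sum_{e\text{ crossing }\ell}\omega_en_e=r_\ell\qquad\text{for every }\ell.\tag{2}$$

Suppose the arcs used by a $0/1$-valued flow $n$ fail independently, with probabilities $q_e$. Let $U_\ell(n)$ be the probability that no path of surviving arcs leads from a trunk node left of gap $\ell$ to a trunk node right of it.

**Lemma 9** *From a binary layout, one can compute in polynomial time a rational $\tau\in(0,1/4)$ with the following property. Let rationals $q_e\in[\tau^{\omega_e}/2,\,2\tau^{\omega_e}]$, $w_\ell\in[1/2,2]$, and $\zeta\in(0,1]$ be given, and define*
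$$\mathrm{cost}(n)=\sum_\ell w_\ell\,\tau^{-r_\ell}U_\ell(n).$$
*Then one can construct in polynomial time a domain in $\mathrm{PS}^+(1,1,1)$, a size bound $z$, and a rational $\varepsilon>0$ such that:*

*(a) Each flow $n$ yields, in polynomial time, a totally ordered plan $P_n$ of size $z$ whose value is within $\varepsilon\zeta$ of $1-\varepsilon\,\mathrm{cost}(n)$.*

*(b) No plan of size at most $z$ is better than the best $P_n$.*

**Proof:** Let $A$ be the number of arcs, and put $L_e=\omega_e(v-u)$ for $e=(u,v)$. Set
$$z_0=\sum_\ell r_\ell,\qquad M=z_0+1,\qquad z=NM+z_0,\qquad \tau^{-1}=6NM\,3^A\,2^{z_0}.$$
The layout is binary, so each $r_\ell$ lies between $0$ and $\sum_e\omega_e$, and $z$ is polynomially bounded.

The domain has a *trunk*, which runs through propositions $\mathbf p_0,\dots,\mathbf p_N$. Only $\mathbf p_0$ is initially true, and $\mathbf p_N$ is the goal. A path of $M$ actions leads from $\mathbf p_{\ell-1}$ to $\mathbf p_\ell$, and each of these fails with probability $\varepsilon_\ell=\varepsilon w_\ell\tau^{-r_\ell}/M$. A trunk node $v$ is identified with $\mathbf p_v$. A side node gets a separate proposition, off the trunk.

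Arc $e$ becomes a path of $L_e$ actions through new propositions. Its $j$th action fails with probability $q_e/(L_e-(j-1)q_e)$, which is at least $q_e/L_e$. The product of the success probabilities telescopes to $1-q_e$.

Put $\gamma=\min_eq_e/L_e$. Let $S=\varepsilon\sum_\ell w_\ell\tau^{-r_\ell}$ be the sum of the failure probabilities on the trunk. Choose $\varepsilon$, of polynomial length, so small that
$$S\le1,\qquad S^2\le\varepsilon\zeta,\qquad 3N3^A\varepsilon\le\gamma^z.$$

For (a), let $P_n$ execute every trunk action and every action of an arc used by $n$, once each and in topological order. By (2), $\sum_en_eL_e=z_0$, so the plan has size $z$.

If no trunk action fails, the plan succeeds. If exactly one fails, in gap $\ell$, the plan fails with probability $U_\ell(n)$. A given trunk action in that gap is the only one to fail with probability between $\varepsilon_\ell(1-S)$ and $\varepsilon_\ell$. Two or more fail with probability at most $S^2/2$. So the failure probability of $P_n$ is within $S^2$ of $\varepsilon\,\mathrm{cost}(n)$, which proves (a).

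For (b), we first bound this failure probability. Replace each used arc by $\omega_e$ parallel copies. Flow is conserved at side nodes, so the copies split into paths between trunk nodes. Exactly $r_\ell$ of these paths cross gap $\ell$, and blocking them all requires failed arcs of total weight at least $r_\ell$. A union bound over sets $F$ of arcs gives $U_\ell(n)\le\sum_F2^{|F|}\tau^{r_\ell}\le3^A\tau^{r_\ell}$. Hence
$$\Pr[P_n\text{ fails}]\le2N3^A\varepsilon+\varepsilon\le3N3^A\varepsilon.\tag{3}$$

Now let $P$ be any plan of size at most $z$. By Lemma 2 we may take it to be totally ordered. If $P$ omits a trunk action, it fails whenever all its steps off the trunk fail. This has probability at least $\gamma^z$, so by (3) the plan is no better than any $P_n$.

Otherwise $P$ has at most $z_0<M$ steps beyond one copy of each trunk action. So every gap contains a trunk action that is used just once. Let $n_e$ be the least number of times that $P$ uses an action of arc $e$. Then
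$$\sum_\ell\ \sum_{e\text{ crossing }\ell}\omega_en_e=\sum_en_eL_e\le z_0=\sum_\ell r_\ell.$$
If (2) holds, then $n$ is a flow and $P$ has exactly the steps of $P_n$. In that case $P$ is no better than $P_n$.

If (2) does not hold, the crossing weight at some gap $\ell$ is at most $r_\ell-1$. Suppose a once-used trunk action in this gap fails, along with all copies of a least-used action on each arc crossing the gap. Then the goal cannot be reached. Since $2L_e\le2^{L_e}$, this event has probability at least
$$\varepsilon_\ell\prod_{e\text{ crossing }\ell}\Big(\frac{\tau^{\omega_e}}{2L_e}\Big)^{n_e}\ \ge\ \frac{\varepsilon\tau^{-r_\ell}}{2M}\cdot\frac{\tau^{r_\ell-1}}{2^{z_0}}\ =\ 3N3^A\varepsilon.$$
By (3), $P$ is again no better than any $P_n$. ∎

The cost in Lemma 9 has a term for every gap, and many of these terms may be hard to compute. The next lemma, a weighted hybrid argument proved in the Appendix, makes their variations cancel.

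**Lemma 10** *Let $q,d\in\mathbb Q^m$. For $1\le c\le m$, let $q^{(c)}$ agree with $q+d$ before coordinate $c$, equal $q_c-(m+1-c)d_c$ at coordinate $c$, and agree with $q$ after it. Let $q^{(m+1)}=q+d$. Then every multilinear polynomial $\Psi$ satisfies*
$$\sum_{c=1}^{m+1}\Psi(q^{(c)})=(m+1)\Psi(q).$$

**Theorem 11** *The plan-evaluation problem for $\mathrm{PS}^+(1,1,1)$ is PP-complete.*

**Proof:** Membership is Lemma 2. We again give the reduction for a general E-MAJSAT instance. Add a dummy variable, held false, as a positive literal to every clause. Let there now be $R$ variables, the first $k$ of them choice variables, and $C$ clauses. Put $m=R+C+3RC$ and $H=2(m+1)^2$.

*The layout.* The layout consists of a header followed by $H$ blocks. The header has trunk nodes $Y_i,Y_i^0,Y_i^1$, in that order, for each $i\le k$. The blocks are indexed by triples $(h,c,o)$ with $0\le h\le m$, $1\le c\le m+1$, and $o\in\{0,1\}$. The nodes of block $(h,c,o)$ are, from left to right:

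1. *relays* $(1,o),(1,1-o),\dots,(k,o),(k,1-o)$;
2. a *source*;
3. $R$ *rows*, $C$ *columns*, and $RC$ *cells*;
4. one *exit* for each cell, in row-major order.

Rows, columns, and cells are side nodes. All other nodes are trunk nodes. Table 2 lists the arcs. Each $Y_i$ has supply $2CH$, each source has supply $2C(R-k)+3RC$, and each exit has supply $-5$. All other supplies are zero.

| Kind | From | To | Weight |
|---|---|---|---|
| header | $Y_i$ | $Y_i^\beta$ | $2CH$ |
| header | $Y_i^\beta$ | relay $(i,\beta)$ of each block | $2C$ |
| feed | relay $(i,\beta)$ | row $i$, for $i\le k$ | $2C$ |
| feed | source | row $i$, for $i>k$ | $2C$ |
| feed | source | column $j$ | $3R$ |
| middle | row $i$ | cell $(i,j)$ | $2$ |
| middle | column $j$ | cell $(i,j)$ | $3$ |
| exit | cell $(i,j)$ | exit $(i,j)$ | $5$ |

Table 2: Arcs of the layout, where $\beta$ ranges over $\{0,1\}$

In any flow, every exit arc is used once. The only way to write $5$ as a sum of twos and threes is $2+3$, so every middle arc is used once. Each row and each column then receives exactly one feed, used once.

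Node $Y_i$ uses exactly one of its arcs, say the one to $Y_i^{y_i}$. Nothing reaches the relays $(i,1-y_i)$, so every block feeds row $i$ through relay $(i,y_i)$. Conversely, each $y$ gives a flow in this way. The layout is therefore binary, with one flow for each $y\in\{0,1\}^k$. Let $\tau$ be given by Lemma 9.

*The cost of a flow.* Let each header arc fail with probability exactly $\tau^{\omega_e}$. A flow uses $m$ arcs within each block: one feed for each row and column, and all middle and exit arcs. List their failure probabilities, in a fixed order, as the *vector* $q\in\mathbb Q^m$ of the block. Let $q^*$ be the vector with entries $\tau^{\omega_e}$.

A path between trunk nodes splits into header arcs and feed–middle–exit paths. A gap that is not between two nodes of the same block is crossed only by header arcs, so there $\tau^{-r_\ell}U_\ell=1$. At a gap inside a block, the header arcs cancel in the same way and leave
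$$\tau^{-r_\ell}U_\ell=\tau^{-r'_\ell}Z_\ell(q).$$
Here $r'_\ell$ is the total weight of the block's used arcs that cross the gap. The function $Z_\ell(q)$ is the probability that no surviving feed–middle–exit path starts left of the gap and ends right of it. It is a multilinear polynomial in $q$.

The pair $(r'_\ell,Z_\ell)$ depends only on the position of the gap within the block, with one exception. Between the two relays of row $i$, it also depends on whether the used relay comes first, that is, on whether $y_i=o$. Each possibility occurs once as $o$ ranges over $\{0,1\}$. Thus, for two blocks with opposite values of $o$ and the same vector $q$, the sum of $\tau^{-r_\ell}U_\ell$ over their inner gaps is a multilinear polynomial $\Psi(q)$ *whose coefficients do not depend on $y$*.

The number $\Psi(q^*)$ is computable in polynomial time. At any gap, either all column feeds start to its left or none does. The exits to its right form a suffix in row-major order. So at $q^*$ the columns fall into at most two classes of interchangeable columns. To compute $Z_\ell(q^*)$, sum with binomial weights over the number of columns reached in each class. Given the columns reached, the rows are independent. Given also whether a row is reached, its cells are independent. This evaluates each term of the sum.

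Call the gap just after the source of a block its *test gap*. There $r'_\ell=5RC$, and all feed–middle–exit paths of the block count. Write $Z$ for the corresponding polynomial $Z_\ell$.

*The formula as a value of $Z$.* We define a point $t(y)\in\mathbb Q^m$, whose entries need not be probabilities. Put $\xi=2^{-R-1}/C$. Let clause $j$ have $\pi_j\ge1$ positive and $\nu_j$ negative literals.

- The entry for the feed of row $i$ is $1-y_i$ for a choice variable, $1/2$ for a chance variable, and $1$ for the dummy.
- The entry for the feed of column $j$ is $f_j=-\xi^{\pi_j}/(1-\xi^{\pi_j})$.
- The entries for middle arcs are $0$.
- The entry $t_{ij}$ for exit $(i,j)$ is $\xi$, $1/\xi$, or $1$, according as variable $i$ occurs in clause $j$ positively, negatively, or not at all.

Let $x_i$ indicate that the feed of row $i$ survives. Then $x$ is an assignment that extends $y$, sets the dummy false, and is uniform on the chance variables. Conditioning on $x$, and then on each column feed, gives
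$$Z(t(y))=\mathbb E_x\prod_j\Big((1-f_j)\prod_it_{ij}+f_j\prod_it_{ij}^{\,x_i}\Big).$$
This formula holds when the $f_j$ and $t_{ij}$ are probabilities, and hence it holds as a polynomial identity.

If $x$ makes $N_j$ literals of clause $j$ true, the $j$th factor is
$$(1-f_j)\,\xi^{\pi_j-\nu_j}+f_j\,\xi^{N_j-\nu_j}=\frac{\xi^{\pi_j-\nu_j}}{1-\xi^{\pi_j}}\,(1-\xi^{N_j}).$$
Let $K=\prod_j\xi^{\pi_j-\nu_j}/(1-\xi^{\pi_j})$, which is positive. The product $\prod_j(1-\xi^{N_j})$ is $0$ if $x$ falsifies $\phi$, and it lies in $[1-C\xi,1]$ otherwise. Also, $p(y)>1/2$ implies $p(y)\ge1/2+2^{-R}$. Therefore
$$\frac{Z(t(y))}{K}\ \begin{cases}\ge\frac12+2^{-R-1}&\text{if }p(y)>\frac12,\\[2pt] \le\frac12&\text{otherwise.}\end{cases}\tag{4}$$

*The failure probabilities.* For a small $\delta>0$, put $d_h=h\delta\,(t(y)-q^*)$. Under flow $y$, we want block $(h,c,o)$ to have the vector $q^{(c)}$ that Lemma 10 forms from $q^*$ and $d_h$.

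The only entries of this vector that depend on $y$ are those for the feeds of rows $i\le k$, and the entry for row $i$ depends on $y_i$ alone. So we give the feed from relay $(i,\beta)$ the value of that entry for $y_i=\beta$, and give every other arc its own entry. This one choice of probabilities serves all $y$.

Each entry differs from that of $q^*$ by at most $m^2\delta\max_y\|t(y)-q^*\|_\infty$, and this maximum can be computed entry by entry. Choose $\delta$, of polynomial length, so that the difference is at most half the least entry of $q^*$. All the probabilities then lie in the ranges required by Lemma 9.

*The gap weights.* The polynomial $s\mapsto Z(q^*+s(t(y)-q^*))$ has degree at most $m$. Lagrange interpolation gives
$$Z(t(y))=\sum_{h=0}^m\lambda_hZ(q^*+d_h),\qquad \lambda_h=\prod_{\substack{0\le h'\le m\\ h'\ne h}}\frac{1-h'\delta}{(h-h')\delta}.$$
Put $\kappa=1/(2\max_h|\lambda_h|)$. Let $w_\ell=1-\kappa\lambda_h$ at the test gap of block $(h,m+1,0)$, and let $w_\ell=1$ at all other gaps.

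If all weights were $1$, then by Lemma 10 the blocks with a given $h$ would contribute $(m+1)\Psi(q^*)$ to the cost. The changed weights subtract $\kappa\tau^{-5RC}\sum_h\lambda_hZ(q^*+d_h)$. Hence
$$\mathrm{cost}(y)=K_0-K_1\,\frac{Z(t(y))}{K},$$
where $K_1=\kappa\tau^{-5RC}K>0$, and $K_0$ is $(m+1)^2\Psi(q^*)$ plus the number of gaps not inside a block. Both constants are computable in polynomial time.

Apply Lemma 9 with $\zeta=\min(1,K_12^{-R-3})$, and set
$$\theta=1-\varepsilon\Big(K_0-K_1\big(\tfrac12+2^{-R-2}\big)\Big).$$
By (4) and Lemma 9(a), the plan for flow $y$ has value at least $\theta+\varepsilon\zeta$ if $p(y)>1/2$, and at most $\theta-\varepsilon\zeta$ otherwise. Taking $k=0$ proves the theorem. ∎

The same construction settles plan existence and completes the proof of Theorem 1.

**Theorem 12** *The plan-existence problem for $\mathrm{PS}^+(1,1,1)$ is $\mathrm{NP^{PP}}$-complete, even when the graph of actions is acyclic.*

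**Proof:** Membership is Lemma 2. Take the domain, size bound, and threshold from the proof of Theorem 11. By Lemma 9(b), some plan of size at most $z$ exceeds $\theta$ if and only if the plan for some flow $y$ does. This happens exactly when $p(y)>1/2$ for some $y$. ∎

## 5. Applications

We give two consequences of Section 4, one for network design and one for planners that treat preconditions differently.

### 5.1 Network Design

Littman et al. (1998) remark in their conclusions that $\mathrm{NP^{PP}}$ also captures the design of robust communication networks. Our reduction proves a version of this for a single pair of terminals.

The *reliability* of a directed network with independent arc failures is the probability that a path from the source to the sink survives. Computing it is #P-hard (Valiant, 1979), even in acyclic networks (Provan & Ball, 1983). NP-hardness results are known for selecting a most reliable subgraph (Hintsanen, 2007) and for allocating redundant components with costs (Chern, 1992).

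**Corollary 13** *In directed acyclic networks with rational failure probabilities, deciding whether the reliability exceeds a given $\theta$ is PP-complete. Deciding whether some choice of at most $z$ arcs has reliability above $\theta$, with $z$ in unary, is $\mathrm{NP^{PP}}$-complete. This holds whether or not several independent copies of an arc may be chosen.*

**Proof:** The reliability of a multiset of arcs is the value of the plan that executes them in topological order. The optimal plans of Lemma 9 use no action twice. So Theorems 11 and 12 give hardness in both versions, and membership follows as in Lemma 2. ∎

Reliability in acyclic networks has a fully polynomial randomized approximation scheme (Feng & Guo, 2024; Amarilli, van Bremen, & Meel, 2024). Exact design is thus $\mathrm{NP^{PP}}$-complete although every candidate design can be evaluated approximately in randomized polynomial time.

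### 5.2 Strict Preconditions

Some planners forbid executing an action whose precondition is false. For acyclic plans, Theorem 12 remains true under this rule. The rule cannot raise the best value. Conversely, a totally ordered plan can be turned into an acyclic plan, of the same value and no larger size, that always jumps to its next applicable step. With one precondition per action, the condition for each jump is a conjunction of literals. For totally ordered plans, our proof does rely on the convention of Section 1.1.

## 6. Conclusions

The PP- and $\mathrm{NP^{PP}}$-completeness results of Littman et al. (1998) do not depend on expressive actions. They hold in $\mathrm{PS}^+(1,1,1)$ and in $\mathrm{PS}^+(0,2,\infty)$. Unless $\mathrm{NP}=\mathrm{NP^{PP}}$, these are exactly the minimal classes in our classification for which plan existence is $\mathrm{NP^{PP}}$-complete. In particular, ignoring delete effects does not reduce the worst-case complexity of finding the best small loop-free plan.

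Our lower bounds concern exact thresholds, and the margins in the reductions are exponentially small. We have not classified approximate planning or looping plans. We also leave open whether Theorem 12 holds with a fixed finite set of probabilities, as Theorem 8 does, and whether Theorem 8 holds when each action adds either both of its propositions or neither.

## Appendix A. Two Algebraic Identities

**Proof of Lemma 6:** Put $\Phi=1+\eta F$ and $t_T=\prod_{v\in T}(1-s_v)\in\{0,1\}$, with $t_\emptyset=1$. Let $s^U$ be the vector that is zero exactly on $U$, and define
$$c_T=\prod_{U\subseteq T}\Phi(s^U)^{(-1)^{|T\setminus U|}}.$$
Möbius inversion gives $\Phi(s^U)=\prod_{T\subseteq U}c_T$. Equivalently, $\Phi=\prod_{T\subseteq R}c_T^{\,t_T}$.

Since $|\ln\Phi|\le16\eta$, we have $|\ln c_T|\le64\cdot16\eta=x/2$. Hence $(1-x)/c_T\in[1-2x,1]$. For nonempty $T$, let $d_T$ be the product of $(1-x)/c_U$ over all $U\subseteq R$ that have $T$ as an initial segment, including $T$ itself. There are at most $32$ such sets, so $d_T\in[1-64x,1]$. Thus $\rho_T=(1-d_T)/x$ lies in $[0,64]$. Grouping the sets $U$ by their first element after $T$ gives
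$$d_T=\frac{1-x}{c_T}\prod_{U:\,U'=T}d_U.\tag{5}$$

The factor for $T$ in the statement equals $1$ if $t_{T'}=0$. It equals $1-x$ if $t_T=1$, and it equals $d_T$ in the remaining case. It is therefore
$$\Big(\frac{1-x}{d_T}\Big)^{t_T}d_T^{\,t_{T'}}.$$
Multiply these factors and collect the powers with exponent $t_T$. For nonempty $T$, the base is $c_T$ by (5). For $T=\emptyset$, it is $\prod_{|U|=1}d_U$. So the product is $\kappa\Phi$, with $\kappa=c_\emptyset^{-1}\prod_{|U|=1}d_U>0$. ∎

**Proof of Lemma 10:** For $0\le c\le m$, let $u^c$ agree with $q+d$ in the first $c$ coordinates and with $q$ in the others. For $1\le c\le m$, the points $q^{(c)}$ and $u^c$ differ from $u^{c-1}$ only at coordinate $c$, by $-(m+1-c)d_c$ and $d_c$ respectively. Since $\Psi$ is affine in that coordinate,
$$\Psi(q^{(c)})=(m+2-c)\,\Psi(u^{c-1})-(m+1-c)\,\Psi(u^c).$$
The sum over $1\le c\le m$ telescopes to $(m+1)\Psi(q)-\Psi(q+d)$. Adding the term for $c=m+1$ finishes the proof. ∎
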